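# Worst-case analysis of flow protection under the Shortest Queue First policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Shortest Queue First (SQF) policy, a server always works on the nonempty queue with the smallest workload. We ask what this policy guarantees to a smooth flow when only the total load of its competitors is known. The smooth flow has load $\varrho_0$ and satisfies a Bernstein inequality; it may be periodic, or Poisson with light-tailed job sizes. The competitors are any number of independent Poisson flows with arbitrary job size distributions and total load at most $\sigma<1-\varrho_0$. We prove that, for large $u$, the worst-case stationary probability that the workload of the smooth flow exceeds $u$ is
$$u^{O(1)}\,(n\log n)^{-n},\qquad n=\frac{\log u}{\log g},\qquad g=1+\frac{\varrho_0}{1-\sigma}.$$
With a single competing queue, it is $u^{O(1)}(n\log^2 n)^{-n}$. The same estimates hold for the time until the queue of the smooth flow empties. All moments of both quantities are therefore bounded uniformly over the competing traffic. FIFO, Longest Queue First and Fair Queueing admit no uniform tail bound in this setting.

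## 1. Introduction

Consider one server of unit speed and parallel queues $\sharp0,\sharp1,\dots,\sharp N$, with workloads $U_0,U_1,\dots,U_N$. The Shortest Queue First (SQF) policy operates as follows:

- if some queue is nonempty, the server works preemptively on the nonempty queue with the smallest workload, ties going to the smallest index;
- otherwise, the server is idle.

SQF was proposed as a way of protecting audio and video flows from data traffic without telling the scheduler which flow is which [2]. A burst makes its own queue long and so loses priority. A burst slightly smaller than the current workload of a smooth flow, however, goes ahead of that flow. It is thus unclear how much protection remains when the other flows are unknown, which is the situation the policy was designed for.

We let queue $\sharp0$ receive a given smooth flow of load $\varrho_0$, called the *tagged* flow. The other queues receive independent Poisson flows, called *competing* flows. Our question is the following.

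**Problem 1.** *Given $0<\sigma<1-\varrho_0$, estimate $\sup\mathbb P(U_0>u)$ for large $u$ in the stationary regime. The supremum is over the number of competing flows, their arrival rates and their job size distributions, subject only to a total competing load of at most $\sigma$.*

The total workload is not tight over this class, so it is not evident that the supremum even tends to $0$. Set
$$g=1+\frac{\varrho_0}{1-\sigma},\qquad n=\frac{\log u}{\log g},\qquad \Psi_d(u)=(n\log^d n)^{-n}.\tag{1.1}$$
Under Assumptions **A.1**–**A.2** below, we show that the supremum equals $\Psi_1(u)$ up to a factor $u^{O(1)}$. In the two-queue system ($N=1$), it equals $\Psi_2(u)$ up to such a factor. Equivalently,
$$-\log\sup\mathbb P(U_0>u)=\frac{\log u}{\log g}\Big(\log\log u+d\,\log\log\log u+O(1)\Big),\tag{1.2}$$
with $d=1$ for unrestricted $N$ and $d=2$ for two queues.

Informally, the worst case is a cascade. When $U_0=x$, a burst of size just below $x$, helped by a stream of small jobs, holds the server for a time $x/(1-\sigma)$. Meanwhile $U_0$ grows to $gx$, and a larger burst can go ahead in turn. Reaching $u$ takes $n$ bursts of geometrically increasing sizes. These sizes must share the available load, and it is best to give them a fraction of order $1/\log n$ of it. Each burst then arrives in time with probability of order $1/(n\log n)$. With a single competing queue, each burst must also arrive just as the previous one is cleared, which costs another factor $\log n$.

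We are not aware of earlier work on Problem 1. The closest studies are the following.

- Guillemin and Simonian [5] derive functional equations for two SQF queues with Poisson input and bound each workload by that of a Head-of-Line priority system. They obtain the tails for exponential job sizes, in the symmetric case [5] and in the asymmetric case [6]. The priority bound gives no information on Problem 1 (Proposition 5.1).
- Atar and Cohen [1] prove that the Markovian model with several queues converges in heavy traffic to a Walsh Brownian motion.
- Generalized Processor Sharing isolates a flow whose guaranteed rate exceeds its load [3, 8]. This requires weights adapted to the flow, or a bound on the number of competitors.
- Under max-weight scheduling, a light-tailed queue inherits the tail of a heavy-tailed competitor. A modified rule, which must know which queue is the heavy one, restores exponential decay [7].

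As is usual for heavy-tailed queues (see, e.g., [4]), we treat small jobs as a fluid and count the large ones. Here the number of large jobs grows with $u$, and the estimates must hold for all distributions at once. Moreover, arbitrarily many queues may be waiting above queue $\sharp0$, and each gains priority when $U_0$ passes its level.

Section 2 gives the assumptions and two preliminary estimates. Section 3 proves the upper bound, and Section 4 constructs competing traffic that attains it. Section 5 states the main theorem, derives the worst-case moments and compares SQF with other policies. Section 6 concludes. Two technical proofs are placed in the Appendix.

## 2. Sample path analysis

### 2.1. Assumptions and stationary regime

Fix $\varrho_0>0$ and $\sigma>0$ with $\varrho=\varrho_0+\sigma<1$. Let $A_0(I)$ be the work brought to queue $\sharp0$ during a time interval $I$ of length $|I|$. We assume the following.

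**A.1** The tagged jobs form a stationary, locally finite marked point process on $\mathbb R$. There are constants $C_A,c_A>0$ such that, for all bounded intervals $I$ and all $y>0$,
$$\mathbb P\big(\big|A_0(I)-\varrho_0|I|\big|>y\big)\le C_A\exp\Big(-\frac{c_Ay^2}{|I|+y}\Big).$$

**A.2** Queues $\sharp1,\dots,\sharp N$ receive Poisson flows with i.i.d. job sizes, independent of each other and of the tagged flow. Their total load is at most $\sigma$.

By Bernstein's inequality, **A.1** holds for a Poisson flow whose job sizes have a finite exponential moment. It also holds for a periodic (constant bit rate) flow with uniform phase.

Let $\mathcal C_1$ be the class of all competing traffics satisfying **A.2**, with any finite $N$. Let $\mathcal C_2$ be the subclass with $N=1$. All constants, including those implicit in "$u$ large", depend only on $\sigma$ and on the law of the tagged flow. The letters $C,c$ denote positive constants that may change from line to line.

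A competing job is written $(t,z)$, where $t$ is its arrival time and $z$ its size. These jobs form a Poisson process with intensity $\mathrm dt\,\nu(\mathrm dz)$ for some finite measure $\nu$. We let $A^x(I)$ be the work brought during $I$ by competing jobs of size at most $x$. Their load is
$$\sigma(x)=\int_{(0,x]}z\,\nu(\mathrm dz)\le\sigma .$$

The total input has almost sure rate at most $\varrho<1$ in both time directions. The stationary total workload therefore vanishes at arbitrarily remote times, and is zero with probability at least $1-\varrho$. Running SQF from these times defines the stationary process $(U_0(t),\dots,U_N(t))$, which we take right-continuous. We write $U_0=U_0(0)$ and
$$D=\inf\{t\ge0:\ U_0(t)=0\}\ \ge\ U_0 .$$
All tagged work present at time $0$ has left by time $D$, whatever the order of service within queue $\sharp0$.

### 2.2. Work below a given level

For $x>0$, let $V^x(t)=\sum_{j\ge0}U_j(t)\mathbf 1_{\{U_j(t)\le x\}}$. The next lemma adapts an argument that is classical for the SRPT discipline [9].

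**Lemma 2.1.** *If $V^x(t)>0$ and $s=\sup\{r\le t: V^x(r)=0\}$, then*
$$V^x(t)\le x+A_0[s,t]+A^x[s,t]-(t-s).$$

*Proof.* Just before $s$, every workload is either $0$ or larger than $x$, and at most one is decreasing. Hence at most one queue has its left limit at $s$ in $(0,x]$.

On $[s,t]$ we have $V^x>0$, so the queue in service has workload at most $x$, and queues above $x$ stay above $x$. Thus $V^x$ decreases at unit rate between arrivals. An arrival increases $V^x$ only if its size is at most $x$, and then by at most that size. ∎

### 2.3. Small jobs

For large $u$, and with $n$ as in (1.1), set
$$\delta=1/\log n,\qquad R=n^{5/4},\qquad Q=n^{3/2}.$$
Then $2R/Q\le\delta$. Let $\mathcal G_u$ be the event that
$$A_0(I)\le(\varrho_0+\delta)|I|+R,\qquad A^v(I)\le(\sigma(2v)+\delta)|I|+Rv\tag{2.1}$$
for every compact interval $I$ meeting $[-1,u]$ and every $v\in[1,u]$.

**Lemma 2.2.** *For large $u$, we have $\mathbb P(\mathcal G_u^c)\le\exp(-n^{6/5})$.*

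The proof is given in Appendix A.

## 3. The uniform upper bound

Fix $d\in\{1,2\}$ and a competing traffic in $\mathcal C_d$. Let $E_u$ be the event that, for some $\beta\in(-1,0]$, we have $U_0(\beta-)=0$ and $U_0(t)>0$ for all $t\in[\beta,\beta+u]$.

In Sections 3.1 and 3.2 we work on $E_u\cap\mathcal G_u$ and **take $\beta$ as the time origin**. Thus (2.1) holds for all compact intervals meeting $[0,u]$.

### 3.1. Long backlogged periods

Define
$$Y(x)=\sum_{j\ge1}U_j(0)\mathbf 1_{\{U_j(0)\le x\}},\qquad W^x=\sup_{s\ge0}\big(A_0[-s,0]+A^x[-s,0]-s\big).$$
Lemma 2.1 and (2.1) give
$$Y(x)\le x+W^x,\qquad W^x\le2Rx,\qquad 1\le x\le u.\tag{3.1}$$

**Lemma 3.1.** ***a)** The first time $\tau\geq 0$ at which $U_0(\tau)>u/Q$ satisfies $\tau\le u$.*

***b)** If $N=1$, then $U_1(t)\le U_0(t)+R$ at every $t\in[0,\tau)$ such that $U_0(t)\le u/(2Q)$.*

*Proof.* **a)** Otherwise $V^x>0$ on $[0,u]$ for $x=u/Q$. Apply Lemma 2.1 with $t=u$, so that $s\le0$. By (2.1), we obtain $(1-\varrho-2\delta)u\le x+R+Rx\le3Ru/Q$, which is false for large $u$.

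**b)** Suppose that $U_1(t)>U_0(t)+R$. If queue $\sharp0$ is served throughout $[t,t')$, then (2.1) gives $U_0(t')\le U_0(t)+R<U_1(t')$. Queue $\sharp0$ therefore keeps the server up to time $u$. Hence $U_0(\tau)\le u/(2Q)+R\le u/Q$, a contradiction. ∎

### 3.2. The cascade inequality

Consider a range of levels $(x_-,x_+]$ with $x_-\ge Q$ and $Q^2x_-<x_+\le u/(2Q)$. Put $x_1=Qx_-$ and $x_2=Q^2x_-$, and let
$$a=\frac{\varrho_0+\delta}{1-\sigma(x_+)-\delta},\qquad \alpha=\frac a{1-\delta},\qquad \bar a=\frac g2,\qquad C_0=\frac1{(1-\bar a)\varrho_0}.$$
Since $g<2$, we have $\varrho_0\le a\le\alpha\le\bar a<1$ for large $u$. Let $\mathcal P$ be the set of competing jobs $(t,z)$ such that
$$x_-<z\le x_+,\qquad |t|\le C_0Qz .$$
A job $(t,z)$ receives the weight $f_d(t/z)$, where
$$f_1(\zeta)=\min\Big(1,\sqrt{K/|\zeta|}\Big),\qquad f_2(\zeta)=\big(1+(1-\bar a)|\varrho_0\zeta-1|\big)^{-1/2}.$$
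The constant $K\ge C_0$ is fixed in Lemma 3.3. We shall show that $U_0$ cannot cross the range unless the total weight of $\mathcal P$ is large.

**Lemma 3.2.** *There is a constant $C_1$ with the following property. Define*
$$w(t,z)=z\max\big\{1,(1-C_1\delta)f_d(t/z)^{-2}\big\},\qquad H(x)=Y(x)+\sum_{(t,z)\in\mathcal P,\ t>0,\ w(t,z)\le x}z .$$
*Then $x\le\alpha H(x)$ for all $x\in[x_2,x_+]$.*

*Proof.* Let $S(t)$ be the service received by queue $\sharp0$ in $[0,t]$, and let $\bar A(t)=(\varrho_0+\delta)t+R$. Then $U_0(t)\le\bar A(t)-S(t)$. The function $\Phi(t)=(1-a)\bar A(t)+aU_0(t)$ therefore satisfies
$$\max\big(U_0(t),\,t/C_0\big)\le\Phi(t)\le\bar A(t)-aS(t).\tag{3.2}$$
Let $T$ be the first time at which $\Phi(T)\ge x$. Then $T\le\min(\tau,C_0x)$, and $0<U_0(t)<x$ on $[0,T)$. On this interval the server is busy and serves no queue above $x$. The competing queues thus receive at most $Y(x)+A^x(0,T)$ units of service, so that
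$$S(T)\ge T-Y(x)-A^x(0,T).$$

Let $\Sigma$ be the total size of the competing jobs with $0<t<T$ and $x/Q<z\le x$. By (2.1) with $v=x/Q$,
$$A^x(0,T)\le(\sigma(x_+)+\delta)T+Rx/Q+\Sigma .$$
Insert these two bounds into (3.2) at time $T$. The terms in $T$ cancel by the choice of $a$, leaving
$$x\le R+Rx/Q+a\,(Y(x)+\Sigma)\le\delta x+a\,(Y(x)+\Sigma).$$

Every job counted in $\Sigma$ has $z>x/Q>x_-$ and $t<C_0x<C_0Qz$, so it belongs to $\mathcal P$. It remains to check that it satisfies $w(t,z)\le x$.

For $d=1$, we have $w(t,z)\le\max(z,t/K)\le x$.

For $d=2$, Lemma 3.1.b gives $z\le U_1(t)\le U_0(t)+R$. Put $r=\varrho_0t/z$ and note that $R\le\delta z$. From $z\le\bar A(t)+R$ we get $r\ge1-C\delta$. From $x>\Phi(t)\ge(1-a)\varrho_0t+a(z-R)$ we then get, for a suitable constant $C_1$,
$$\frac xz\ \ge\ 1+(1-a)(r-1)-\delta\ \ge\ 1+(1-\bar a)|r-1|-C_1\delta\ \ge\ (1-C_1\delta)f_2(t/z)^{-2}.$$
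Since also $z\le x$, the claim follows. ∎

The term $Y(x)$ comes from queues already waiting at time $0$. Let $y_1\le\dots\le y_m$ be those workloads $U_j(0)$, $j\ge1$, which lie in $(x_2,x_+]$, and let $Y_k=y_1+\dots+y_k$. The next lemma charges these queues to past jobs. It is essential for the sharp result that the sum on its right-hand side has coefficient $1$.

**Lemma 3.3.** *Let $C_2=2/\log(1+\varrho_0)$. There is a constant $K\ge C_0$ such that*
$$\sum_{k=1}^m\min\Big(1,\frac{C_2y_k}{Y_k}\Big)\le2+\sum_{(t,z)\in\mathcal P,\ t\le0}f_1(t/z).$$

The proof is given in Appendix B.

**Proposition 3.1.** *On $E_u\cap\mathcal G_u$, we have*
$$\log\frac{x_+}{x_-}\le C\log n+(1+C\delta)\log(1+\alpha)\sum_{(t,z)\in\mathcal P}f_d(t/z).\tag{3.3}$$

*Proof.* On $(x_2,x_+]$, the step function $H$ increases by finitely many atoms. A job contributes mass $z$ at position $w(t,z)\geq z$, and a waiting queue contributes mass $y_k$ at position $y_k$. Add the atoms one at a time in order of position, taking the $y_k$ in order of index.

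Let $H^-$ be the total just before an atom of mass $z$ and position $w$ is added. By Lemma 3.2, $H^-\ge H(w-)\ge w/\alpha$. The atom thus increases the logarithm of the total by at most
$$\log(1+\alpha z/w)\le\sqrt{z/w}\,\log(1+\alpha),$$
because $\log(1+y)/\sqrt y$ is increasing on $(0,1]$.

For a job, $\sqrt{z/w}\le(1+C\delta)f_d(t/z)$. For the queue $y_k$, we have $Y_k\le H^-+y_k\le2H^-$, so the increase is also at most $y_k/H^-\le2y_k/Y_k$. Summing over the atoms,
$$\log\frac{H(x_+)}{H(x_2)}\le\log(1+\alpha)\Big[(1+C\delta)\sum_{\mathcal P,\ t>0}f_d(t/z)+\sum_{k=1}^m\min\Big(1,\frac{C_2y_k}{Y_k}\Big)\Big].$$
The last sum is at most $1$ if $d=2$, and is bounded by Lemma 3.3 if $d=1$.

Finally, $H(x_+)\ge x_+$. Since $w(t,z)\ge\max(z,t/(2K))$ for both values of $d$, bounds (2.1) and (3.1) give
$$H(x_2)\le Y(x_2)+A^{x_2}[0,2Kx_2]\le CRQ^2x_- .$$
This proves (3.3). ∎

### 3.3. Probability estimate

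We now return to the original time origin.

**Proposition 3.2.** *For large $u$ and every competing traffic in $\mathcal C_d$, we have $\mathbb P(D>u)\le u^C\Psi_d(u)$.*

*Proof.* Let $B=\lfloor\sqrt n\rfloor$ and $\ell=n/B$. Split $(Q,u/(2Q)]$ into $B$ ranges $(\xi_{b-1},\xi_b]$ of equal logarithmic length, which is $\ell\log g+o(1)$. For $1\le b\le B$, define
$$\epsilon_b=\sigma(\xi_b)-\sigma(\xi_{b-1}),\qquad M_b=\sum_{\xi_{b-1}<z\le\xi_b,\ |t|\le2C_0Qz}f_d(t/z),$$
the sum being over competing jobs. The variables $M_b$ are independent, and $\sum_b\epsilon_b\le\sigma$.

Moving the time origin by $|\beta|\le1$ changes $t/z$ by at most $1/Q$, and $\log f_d$ is 1-Lipschitz. For range $b$, the sum in (3.3) is therefore at most $e^\delta M_b$.

The function $y\mapsto\log g/\log(1+\varrho_0/(1-y))$ equals $1$ at $y=\sigma$, and its derivative on $[0,\sigma]$ is at most some $-c_1<0$. Also, $\sigma(\xi_b)\le\sigma-\sum_{b'>b}\epsilon_{b'}$ and $\log n=o(\delta\ell)$. Proposition 3.1 thus implies that, on $E_u\cap\mathcal G_u$,
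$$M_b\ge\ell\Big(1+c_1\sum_{b'>b}\epsilon_{b'}-C\delta\Big),\qquad1\le b\le B.\tag{3.4}$$

For $\theta\ge2$, the exponential formula for Poisson processes gives
$$\log\mathbb E\,e^{\theta M_b}=\epsilon_b\int_{|\zeta|\le2C_0Q}\big(e^{\theta f_d(\zeta)}-1\big)\,\mathrm d\zeta\le C_3\,\epsilon_b\big(\theta^{1-d}e^\theta+\theta\sqrt Q\big).\tag{3.5}$$
To check the inequality, split the integral into three parts.

- The set where $f_d\ge1/2$ is bounded. It contributes $O(e^\theta)$ if $d=1$. It contributes $O(e^\theta/\theta)$ if $d=2$, since $f_2(\zeta)\le1-c|\zeta-1/\varrho_0|$ there.
- The set where $1/\theta\le f_d<1/2$ has length $O(\theta^2)$ and contributes $O(\theta^2e^{\theta/2})$.
- Elsewhere the integrand is at most $2\theta f_d$, which contributes $O(\theta\sqrt Q)$.

Now take $e^{\theta_b}=\kappa\,b\,\ell\log^dn$, with $\kappa=c_1/(4C_3)$. For large $u$ we have $\frac12\log n\le\theta_b\le2\log n$. Chernoff's bound, (3.4) and (3.5) yield
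$$\log\mathbb P(E_u\cap\mathcal G_u)\le-\ell\sum_b\theta_b-\frac{c_1}2\ell\log n\sum_b(b-1)\epsilon_b+2C_3\kappa\,\ell\log n\sum_bb\,\epsilon_b+Cn .$$
By the choice of $\kappa$, the two middle terms add up to $O(\ell\log n)=o(n)$. Since $B!\ge(B/e)^B$,
$$\ell\sum_b\theta_b\ge n\log(n\log^dn)-Cn .$$
Together with Lemma 2.2, this gives $\mathbb P(E_u)\le u^C\Psi_d(u)$.

If $D>u$, the backlogged period containing time $0$ starts in $(-j-1,-j]$ for some integer $j\ge0$ and lasts more than $u+j$. By stationarity,
$$\mathbb P(D>u)\le\sum_{j\ge0}\mathbb P(E_{u+j})\le u^{C+2}\Psi_d(u)\sum_{j\ge0}(u+j)^{-2},$$
because $u^{C+2}\Psi_d(u)$ is decreasing for large $u$. ∎

## 4. Extremal competing traffic

We now construct the cascade described in the Introduction. We use the ballot theorem [10] in the following form. If $A$ is a compound Poisson input with mean rate $r<\delta$, then $A(0,t]\le\delta t$ holds for all $t>0$ with probability $1-r/\delta$.

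**Proposition 4.1.** *For $d\in\{1,2\}$ and each large $u$, some competing traffic in $\mathcal C_d$ satisfies $\mathbb P(U_0>u)\ge u^{-C}\Psi_d(u)$.*

*Proof.* **a) The traffic.** By **A.1**, there are constants $\ell_0,\varepsilon>0$ such that a tagged job of size at least $5\varepsilon$ arrives in $(0,\ell_0]$ with probability at least $1-(1-\varrho)/4$. Set
$$\gamma=1+\frac{\varrho_0-41\delta/\varrho_0}{1-\sigma},\qquad T_k=\varepsilon\lceil n\rceil\gamma^k,\qquad z_k=(1-\sigma)(T_{k+1}-T_k)+7\delta T_k .$$
For large $u$, we have $1+\varrho_0/2\le\gamma<2$ and $z_k=(\varrho_0+O(\delta))T_k$. Let $m$ be the least integer with $T_m\ge2u/\varrho_0$. Then $m\le(1+C\delta)n$.

The traffic consists of the following Poisson flows:

- a *background flow*, with job size $\varepsilon$ and load $(1-\delta)\sigma$;
- for $0\le k<m$, a *burst flow* with job size $z_k$ and load $\delta\sigma/m$.

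For $d=1$, each flow has its own queue. For $d=2$, they all feed queue $\sharp1$.

**b) The event.** We first require three things. The system is empty at time $0$. A tagged job of size at least $5\varepsilon$ arrives in $(0,\ell_0]$, the first one at time $\beta$. Finally,
$$A_0[\beta,\beta+t]\ge(\varrho_0-\delta)t\quad\text{for all }t\ge T_0/2.\tag{4.1}$$
Since $A_0[\beta,\beta+t]\ge A_0[\ell_0,\lfloor t\rfloor]$, Assumption **A.1** shows that (4.1) fails with probability at most $\sum_{j\ge T_0/2-1}Ce^{-c\delta^2j}=o(1)$. The three requirements thus hold with probability at least $(1-\varrho)/2$.

This event and the time $\beta$ are independent of the competing arrivals after time $0$. We require that there be no such arrival in $(0,\beta]$, which has conditional probability at least $e^{-\ell_0/\varepsilon}$.

Now take $\beta$ as the time origin, and let $A_*$ denote the background input. Put $\eta=1-1/\gamma$ if $d=1$, and $\eta=\delta$ if $d=2$. We impose four independent conditions.

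1. The background flow has exactly two arrivals in $(0,\varepsilon)$, and exactly one in $[i\varepsilon,(i+1)\varepsilon)$ for each $1\le i<\lceil n\rceil$.
2. $|A_*[T_0,t]-\sigma(t-T_0)|\le2\delta t$ for all $t\ge T_0$.
3. For each $k$, burst flow $k$ has exactly one arrival in $((1-\eta)T_k,T_k]$. We call it *burst $k$*.
4. The other jobs of the burst flows, called *stray* jobs, bring at most $\delta t$ units of work in $(0,t]$, for all $t>0$.

Condition 1 has probability at least $e^{-Cn}$. Condition 2 fails with probability $O(1/(\delta^2n))=o(1)$, by Kolmogorov's inequality on the intervals $[2^jT_0,2^{j+1}T_0]$. Condition 4 has probability at least $1-\sigma$, by the ballot theorem.

In condition 3, each Poisson count has mean between $c\delta^d/m$ and $C/m$. That condition therefore has probability at least
$$e^{-C}(c\delta^d/m)^m\ge e^{-Cn}\Psi_d(u),$$
since $m\le n+Cn/\log n$. The whole event thus has probability at least $u^{-C}\Psi_d(u)$.

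**c) The trajectory.** Let $t_1<\varepsilon$ be the first background arrival time, and put $\Lambda(t)=A_*[0,t]-(t-t_1)$. Conditions 1 and 2 give
$$0<\Lambda(t)\le3\varepsilon\quad(t_1\le t<T_0),\qquad|\Lambda(t)+(1-\sigma)(t-T_0)|\le3\delta t\quad(t\ge T_0).$$
Let $\Gamma_k(t)$ be the sum of $\Lambda(t)$, of $z_0+\dots+z_k$, and of the stray work arriving in $(0,t]$. We have
$$7\delta T_k\le z_0+\dots+z_k-(1-\sigma)(T_{k+1}-T_0)\le28\,\delta T_k/\varrho_0 .$$
As $T_{k+1}<2T_k$, it follows that for $(1-\delta)T_k\le t\le T_{k+1}$,
$$0<\Gamma_k(t)\le(1-\sigma)(T_{k+1}-T_k)+\Big(9+\frac{28}{\varrho_0}\Big)\delta T_k\le(\varrho_0-4\delta)T_k<z_{k+1}.\tag{4.2}$$

As long as queue $\sharp0$ has not been served since $t_1$, we have $U_0(t)\ge A_0[0,t]-\varepsilon\ge4\varepsilon$. By (4.1), we then also have
$$U_0(t)\ge(\varrho_0-3\delta)T_k\quad\text{if }t\ge(1-\delta)T_k.\tag{4.3}$$
We claim that queue $\sharp0$ is not served during $[t_1,T_m)$. It suffices to check, moving forward in time, that some competing workload always lies in $(0,U_0(t))$. No stray job of flow $k$ arrives by time $T_k$, because $z_k>\delta T_k$.

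- Let $d=2$. Before burst $0$, we have $U_1(t)=\Lambda(t)\in(0,3\varepsilon]$. From burst $k$ until the next burst (or until $T_m$ if $k=m-1$), we have $U_1(t)=\Gamma_k(t)$. The claim follows from (4.2) and (4.3).
- Let $d=1$. Before $T_0$, the background queue holds $\Lambda(t)\le3\varepsilon<z_0$ and is the queue in service. By induction on $k$, during $[T_k,T_{k+1})$ the background queue and burst queues $0,\dots,k$ together hold $\Gamma_k(t)$. Indeed, each later burst queue is empty or holds at least $z_{k+1}$, so by (4.2) it is not served. The claim again follows from (4.2) and (4.3).

Return to the original time origin. At the deterministic time $T_m$, our event implies
$$U_0(T_m)\ge(\varrho_0-\delta)(T_m-\ell_0)-\varepsilon>u.$$
Stationarity completes the proof. ∎

## 5. Large queue asymptotics

### 5.1. Worst-case tail and moments

Propositions 3.2 and 4.1, together with $U_0\le D$, solve Problem 1.

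**Theorem 5.1.** *Let the tagged flow satisfy **A.1**, let $0<\sigma<1-\varrho_0$, and let $\Psi_d$ be defined by (1.1). There are constants $C$ and $u_0$, depending only on $\sigma$ and on the law of the tagged flow, such that for $u\ge u_0$,*
$$u^{-C}\Psi_d(u)\le\sup_{\mathcal C_d}\mathbb P(U_0>u)\le\sup_{\mathcal C_d}\mathbb P(D>u)\le u^C\Psi_d(u).$$
*Here $d=1$ for any number of competing Poisson queues, and $d=2$ for a single one.*

**Corollary 5.1.** *Under the same assumptions, $\sup_{\mathcal C_1}\mathbb E[D^p]<\infty$ for every $p>0$. Moreover, for large $p$ and $d\in\{1,2\}$,*
$$c\,\frac{g^p}{p^d}\le\log\sup_{\mathcal C_d}\mathbb E[U_0^p]\le\log\sup_{\mathcal C_d}\mathbb E[D^p]\le C\,\frac{g^p}{p^d}.$$

*Proof.* Let $C$ be the constant of Theorem 5.1. For any real $q$, we have $u^q\Psi_d(u)=(g^q/(n\log^dn))^n$.

For the lower bound, choose $u$ so that $n=g^{p-C}/(ep^d)$. Then $\log n\le p$, and for large $p$,
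$$\sup_{\mathcal C_d}\mathbb E[U_0^p]\ge u^{p-C}\Psi_d(u)\ge e^n.$$

For the upper bound, put $L=g^{p+C+1}$. For $u\ge u_0$,
$$\log\big(u^{p+1}\mathbb P(D>u)\big)\le n\log\frac L{n\log^dn}.$$
The right-hand side is at most $\sqrt L\log L$ if $n\le\sqrt L$, and at most $L/(\frac12\log L)^d$ otherwise. Both bounds are $O(g^p/p^d)$. Integrating $pu^{p-1}\mathbb P(D>u)$ gives the upper bound, and hence the finiteness of all moments. ∎

**Remark 5.1.** The competing job sizes need only have a finite mean. If their variance is infinite, the total workload has infinite mean, while all moments of $U_0$ and $D$ remain finite.

### 5.2. Comparison with other policies

By Fair Queueing we mean equal sharing of the server among the nonempty queues.

**Proposition 5.1.** *Assume **A.1**–**A.2**, with $N$ fixed. The supremum of $\mathbb P(U_0>u)$ over the competing traffic stays bounded away from $0$ as $u\to\infty$ in each of the following cases:*

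***a)** FIFO, Longest Queue First, or lowest preemptive priority for queue $\sharp0$, with any $N\ge1$;*

***b)** Fair Queueing, when $(N+1)\varrho_0>1$.*

*Proof.* Give each competing flow the job size $z$ and the load $\sigma/N$. With probability $(1-e^{-\sigma/(4N)})^N$, every competing queue has an arrival in $[-z/2,-z/4]$. Each of these jobs still has at least $z/2$ units of work left at time $0$.

Consider the interval $(-z/4,0]$. Under FIFO or lowest priority, no tagged work arriving in this interval is served by time $0$. Under Longest Queue First, queue $\sharp0$ is served in this interval only while its workload is at least $z/2$. Under Fair Queueing, it is served at rate at most $1/(N+1)$.

Since $A_0(-z/4,0]/z\to\varrho_0/4$ in probability, in each case $U_0\ge c'z$ with probability bounded below, for some $c'>0$ independent of $z$. Let $z\to\infty$. ∎

## 6. Conclusion

Against independent Poisson competitors and below saturation, SQF protects a smooth flow without weights or flow identification. The guarantee involves only the total load of the competitors. The worst-case tail decays faster than every power of $u$, but only barely, and Theorem 5.1 determines it up to a polynomial factor. A single competing queue already attains the leading term of (1.2). Additional queues change the second term, because they let bursts arrive early and wait.

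The estimates are asymptotic, their constants have not been optimized, and the extremal traffic of Section 4 depends on $u$. Two questions remain open. The first is to identify the $O(1)$ term in (1.2). The second is to extend the guarantee to correlated competing arrivals. Proposition 3.1 may serve as a starting point for the latter, since it is a sample path statement that requires only (2.1).

## Appendix A. Proof of Lemma 2.2

Each interval $I$ in the definition of $\mathcal G_u$ lies in an interval $J$ with integer endpoints and length $l\in[1,|I|+2]$. At most $u+l+2$ such intervals of length $l$ meet $[-1,u]$. Each $v\in[1,u]$ satisfies $v\le w<2v$ for some power $w$ of $2$. It therefore suffices that, for all such $J$ and $w$,
$$A_0(J)\le(\varrho_0+\delta)l+R/4,\qquad A^w(J)\le(\sigma(w)+\delta)l+Rw/4 .$$

For the first inequality, apply **A.1** with $y=\delta l+R/4$. As $y/(l+y)\ge\delta/2$, it fails with probability at most $C\exp(-c\delta^2l-c\delta R)$.

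For the second, take $\theta=\delta/(2w)$. Since $e^y-1-y\le y^2$ on $[0,1]$,
$$\log\mathbb E\,e^{\theta(A^w(J)-\sigma(w)l)}=l\int_{(0,w]}(e^{\theta z}-1-\theta z)\,\nu(\mathrm dz)\le l\theta^2w .$$
It thus fails with probability at most $\exp(-\delta^2l/(4w)-\delta R/8)$.

Summing over $J$ and $w\le2u$ gives $\mathbb P(\mathcal G_u^c)\le u^Ce^{-c\delta R}$. The lemma follows, because $\log u=O(n)$ and $\delta R=n^{5/4}/\log n$. ∎

## Appendix B. Proof of Lemma 3.3

We keep the time origin and the notation of Section 3.2. All jobs in this appendix are competing jobs with $t\le0$. Let $K\ge C_0$ be arbitrary for the moment. Call a job of $\mathcal P$ *near* if $|t|\le Kz$, and *far* otherwise.

**a) Pending jobs.** For $1\le x\le u$, put $X^x(s)=A_0[-s,0]+A^x[-s,0]-s$. This function of $s\geq0$ is upper semicontinuous. Moreover $X^x(0)\ge0$, and (2.1) gives
$$X^x(s)\le2Rx-(1-\varrho-2\delta)s .$$
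Hence $X^x$ attains its supremum $W^x$, and its largest maximizer $G(x)$ satisfies $G(x)\le Qx$.

Call a job $(t,z)$ *pending* if $x_1<z\le x_+$ and $|t|\le G(z)$. Pending jobs belong to $\mathcal P$.

On $[x_1,x_+]$, the map $x\mapsto W^x$ is a right-continuous step function, since only the finitely many jobs with $|t|\le Qx_+$ affect it. Its jump at $z$ is at most $X^z(G(z))-X^{z-}(G(z))$, which is the total size of the pending jobs of size $z$.

List the near jobs and the pending far jobs by increasing size, $z_1\le z_2\le\cdots$, placing near jobs first in case of ties. Put $Z_0=W^{x_1}$ and $Z_i=Z_0+z_1+\dots+z_i$. We have shown that
$$W^x\le Z_0+\sum_{i:\,z_i\le x}z_i,\qquad x_1\le x\le x_+.\tag{B.1}$$

**b) Interlacing.** By (3.1), $Z_0\le2Rx_1\le x_2$, so $Y_k>Z_0$ for all $k$. For $k<m$, (3.1) at $x=y_{k+1}$ gives $Y_k\le W^{y_{k+1}}$. By (B.1), there is then an index $i(k)\ge1$ such that
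$$Z_{i(k)-1}<Y_k\le Z_{i(k)},\qquad z_{i(k)}\le y_{k+1}.$$
It follows that $Y_{k+1}>Z_{i(k)}$, so $i(k)$ is strictly increasing in $k$.

For $2\le k<m$, write $j=i(k-1)$ and $l=i(k)>j$. Since $z_j\le z_{j+1}$,
$$\frac{y_k}{Y_k}=1-\frac{Y_{k-1}}{Y_k}\le1-\frac{Z_{j-1}}{Z_l}=\frac{z_j+\dots+z_l}{Z_l}\le2\sum_{i=j+1}^l\frac{z_i}{Z_i}.$$
These index ranges are disjoint for different $k$, and $\min(1,\cdot)$ is subadditive. Bounding the terms $k=1$ and $k=m$ by $1$, we obtain
$$\sum_{k=1}^m\min\Big(1,\frac{C_2y_k}{Y_k}\Big)\le2+\#\{\text{near jobs}\}+2C_2\sum_{i\text{ pending and far}}\frac{z_i}{Z_i}.\tag{B.2}$$

**c) Pending far jobs.** Set $c_0=(1-\varrho)/4$, and let $F=\sum\sqrt{z/|t|}$, the sum being over all far jobs. We claim that
$$\sum_{i\text{ pending and far}}\frac{z_i}{Z_i}\le\Big(4+\frac{11}{c_0}\Big)F.\tag{B.3}$$

Let $(t,z)$ be pending and far, and let $s=G(z)$, so that $z<|t|\le s\le Qz$. Use $X^z(s)\ge0$ and (2.1) with $v=s/Q$. They show that the jobs $(t',z')$ with $|t'|\le s$ and $s/Q<z'\le z$ have total size at least
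$$(1-\varrho-2\delta-2R/Q)\,s\ge2c_0s .$$
All these jobs belong to $\mathcal P$, because $z'>x_1/Q=x_-$ and $|t'|<Qz'$. Say that $(t,z)$ is of *type I* if the near ones among them have total size at least $c_0s$. Otherwise the far ones do, and we say that $(t,z)$ is of *type II*.

For a job of type I, the near jobs just mentioned precede it in the list. Hence $z_i/Z_i\le z/(c_0|t|)$, and the jobs of type I contribute at most $F/c_0$.

Group the jobs of type II into dyadic classes $2^{h-1}<z\le2^h$. Consider a class with $q\ge1$ members. Let $z^*$ be the size of a member with the largest value of $G$, and let $s^*=G(z^*)$. The $r$-th member of the class in the list has $Z_i\ge rz_i/2$. Using $1+\log y\le y$, the class therefore contributes at most
$$2(1+\log q)\le\frac{2qz^*}{s^*}+2\log\frac{s^*}{z^*}.$$
The first term is at most $4\sum z/|t|$, summed over the members of the class. Over all classes, these terms give at most $4F$.

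For the second term, the definition of type II gives
$$\log\frac{s^*}{z^*}\le\frac{s^*}{\sqrt{s^*z^*}}\le\frac1{c_0}\sum_{\substack{(t',z')\text{ far}\\ |t'|\le s^*,\ z'\le z^*}}\frac{z'}{\sqrt{s^*z^*}}\le\frac1{c_0}\sum_{\substack{(t',z')\text{ far}\\ z'\le z^*}}\sqrt{\frac{z'}{|t'|}}\sqrt{\frac{z'}{z^*}} .$$
For fixed $z'$, the sum of $\sqrt{z'/z^*}$ over the classes with $z^*\ge z'$ is at most $1+(1-2^{-1/2})^{-1}<5$. The second terms thus give at most $10F/c_0$, which proves (B.3).

Finally, choose $K=\max\{C_0,\,4C_2^2(4+11/c_0)^2\}$. By (B.3), the right-hand side of (B.2) is at most
$$2+\#\{\text{near jobs}\}+\sqrt K\,F=2+\sum_{(t,z)\in\mathcal P,\ t\le0}f_1(t/z).\qquad ∎$$
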